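# Multiclass Classifiers as Dilations: An Exact Margin-Free Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Obradović and Ziegler (2024) show that a binary classifier evaluated against an imperfect reference can be a *dilation*: every result leaves its user less certain than before. We allow any finite number of classes and any finite chain of references, assuming that each comparison table is known and has no empty cell. Holding the odds ratios of these tables fixed, we characterize dilation at *all* marginal distributions. The characterization follows from a general compatibility theorem. Positive tables arranged in a cycle admit a joint distribution at all marginals if and only if every restriction to two classes per variable satisfies a triangle inequality for $d=1/(1+\sqrt{\text{odds ratio}})$. For example, with one reference and no odds ratio above 9 in either table, a classifier is a dilation however many classes there are, and 9 cannot be raised. We also obtain the supremum over marginals of the certifiable Youden index, a finite-sample test whose rejection establishes a dilation, and the optimal constant in a three-variable existence theorem of Gladkov, Kolesnikov and Zimin (2022). On arbitrary networks, compatibility of the binary restrictions is necessary, and it suffices for the tables obtained by taking square roots of all odds ratios.

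**Keywords:** Ambiguity, partial identification, dilation, odds ratio, marginal problem.
**JEL Classification:** C14, C38, D81, D83, I18.

## 1 Introduction

Most measurements are validated by comparison with other measurements. A new classifier agrees with a reference, the reference agrees with the truth, and one concludes that the classifier is informative. Obradović and Ziegler (2024) show how badly this inference can fail. The evidence may leave open that the classifier is independent of the truth. Each result then replaces the user's prior with a range of posteriors containing it, which is a *dilation* in the sense of Seidenfeld and Wasserman (1993).

In this paper, we ask how strong the associations must be to rule this out. With binary variables the identified set is a line segment, and the answer can be read off its endpoints. With more classes, one must decide whether three two-way tables are the margins of a three-way table. In general, that problem encodes arbitrary linear programs (De Loera and Onn, 2006). We show that it has a simple exact solution when it is posed in terms of odds ratios, the part of a table that does not depend on its marginal distributions.

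To illustrate, suppose an algorithm grades tumors and is validated against a pathologist whose own error rates are known. Select two of the algorithm's grades, two of the pathologist's grades, and two true grades. This gives two $2\times2$ tables, with odds ratios $\alpha$ and $\beta$. If each variable were evenly split between its two grades, the tables would have disagreement rates $1/(1+\sqrt\alpha)$ and $1/(1+\sqrt\beta)$. Independent fair coins disagree half of the time. In that hypothetical population, the algorithm could therefore be independent of the truth only if

$$\frac1{1+\sqrt\alpha}+\frac1{1+\sqrt\beta}\ \ge\ \frac12 .$$

Our results give the converse for tables without empty cells. If this inequality holds for every selection, then the algorithm is a dilation, with all grades present and at any frequencies. If it fails for one selection, then there are frequencies at which the same odds ratios exclude a dilation. The criterion is thus necessary and sufficient for dilation at all marginals. At given marginals it is sufficient, and no criterion that uses only odds ratios detects more dilations.

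The main theorem covers any chain of validation studies and any hypothesized association between classifier and truth. It gives the exact distance from the hypothesis to the identified set, maximized over marginals, in terms of binary subtables. One consequence is that a single number $\ell^*$, the smallest sum of disagreement rates along the chain, governs what can be learned. If $\ell^*<1/2$, the supremum over marginals of the certifiable Youden index is $1-2\ell^*$. If $\ell^*\ge1/2$, the classifier is always a dilation. If $\ell^*\ge1$, the studies place no restriction on the dependence between classifier and truth.

Subsection 1.1 discusses earlier work. Section 2 contains the identification results, and Section 3 turns them into a statistical test. Section 4 gives two applications, and Section 5 treats general networks of studies. Proofs are in the appendix.

### 1.1 Related Literature

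We build on Obradović and Ziegler (2024), who use the sharp identified set of Obradović (2024). A revision (Obradović and Ziegler, 2026) retains binary variables and adds a finite-sample test with dilation as the null hypothesis. Our test has dilation as the alternative. Our setting is also one of data combination (Cross and Manski, 2002), and Jiang et al. (2015) study when signs of association are transitive. With one reference, independence of classifier and truth makes them "private private" signals about the reference. He et al. (2021) characterize the feasible pairs of such signals when the middle variable is binary. Their result holds at given marginals, while ours allows all variables to take many values.

Vorob'ev (1962) showed that consistent marginals on a cycle need not have a joint distribution. For binary variables the exact conditions are Bell-type inequalities (Suppes and Zanotti, 1981; Fine, 1982; Araújo et al., 2013). For general spaces, the closest result we know is the sufficient condition of Gladkov et al. (2022), whose three-variable case we make sharp. Separating association from marginals goes back to Yule (1912) and Edwards (1963). Geenens (2020) and Fontana et al. (2026) are recent treatments. To our knowledge, compatibility at all marginals has not previously been characterized for arbitrary finite numbers of classes.

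Our proofs adapt several known ideas. Lemma A4 is a local form of the contraction inequality of Birkhoff (1957). Eveson and Nussbaum (1995) prove that inequality by reduction to two dimensions, and Yanagawa (1984) gives a related bound on confounding. Franklin and Lorenz (1989) apply Birkhoff's theorem to matrix scaling. Our entropy arguments follow Csiszár (1975), and the proof of Theorem 4 duplicates variables in the manner of Ginibre (1970). The central new step is Lemma A5, which finds one binary restriction on which all the tables of a cycle can be bounded simultaneously.

## 2 Identification of a Dilation from Odds Ratios

We first describe the validation studies and the set they identify. We then define dilation for several classes and state the main results.

### 2.1 Validation Studies and the Identified Set

Let $t$ be the index test and $y$ the true state. They are linked by a chain

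$$x_0=t,\quad x_1,\ \dots,\ x_{k-1},\quad x_k=y,\qquad k\ge2,$$

whose intermediate variables are reference tests. Each $x_i$ takes values in a finite set $X_i$ with at least two elements. When $k=2$ we write $r=x_1$. Let $P_i$ be the distribution of $(x_{i-1},x_i)$.

**Assumption 1.** *(Known Comparisons) The tables $P_1,\dots,P_k$ are known, and consecutive tables agree on the distribution of their common variable.*

**Assumption 2.** *(Full Support) Every entry of every $P_i$ is positive.*

No conditional independence is assumed. In Obradović and Ziegler (2024), $k=2$, the table $P_1$ is observed, and $P_2$ follows from the reference's sensitivity and specificity together with the implied prevalence. Assumption 2 excludes a perfectly sensitive or perfectly specific reference.

A *pair* $\mathbf x=(x,\bar x)$ is an ordered choice of two distinct values of a variable. For a positive matrix $M$, a pair of rows $\mathbf x$ and a pair of columns $\mathbf z$, define

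$$\mathrm{OR}_M(\mathbf x,\mathbf z):=\frac{M(x,z)M(\bar x,\bar z)}{M(x,\bar z)M(\bar x,z)},\qquad d_M:=\frac1{1+\sqrt{\mathrm{OR}_M}},\qquad \mathsf Y_M:=1-2d_M .$$

We call $d_M$ the *discordance*. It is the probability that two fair coins with this odds ratio disagree. Their correlation $\mathsf Y_M=\tanh(\frac14\log\mathrm{OR}_M)$ is Yule's coefficient of colligation. Reversing either pair changes its sign.

*Marginals* are lists $m=(m_0,\dots,m_k)$ of strictly positive distributions on $X_0,\dots,X_k$. For a positive matrix $M$ on $X_i\times X_j$, exactly one table has margins $(m_i,m_j)$ and the same odds ratios as $M$. It is obtained by rescaling rows and columns (Sinkhorn, 1967), and we denote it by $M^m$. At the actual marginals, $P_i^m=P_i$.

Write $Q_{i,j}$ for a two-way margin of a distribution $Q$ on $X_0\times\dots\times X_k$. The sharp identified sets for the law of $(t,y)$ and for the performance of the index test are

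$$\mathcal E(m):=\{Q_{0,k}:\ Q_{i-1,i}=P_i^m\text{ for }i=1,\dots,k\},$$

$$\Theta(m):=\{\theta:\ \theta(t|y)=E(t,y)/m_k(y)\text{ for some }E\in\mathcal E(m)\}.$$

Both are nonempty, because the tables can be joined into a Markov chain. A property of the identified set follows from the odds ratios alone exactly when it holds for every $m$.

### 2.2 Beliefs and Dilations

#### 2.2.1 Dilation with Several Classes

A user with a full-support prior $\pi$ on $X_k$ observes a result $t$. The set of post-test probabilities of an event $S\subseteq X_k$ is

$$V_t(S;\pi,m):=\left\{\frac{\sum_{y\in S}\pi(y)\theta(t|y)}{\sum_{y\in X_k}\pi(y)\theta(t|y)}:\ \theta\in\Theta(m)\right\}.$$

**Definition 1.** *The index test is a* dilation at $m$ *if $\{\pi(S)\}\subsetneq V_t(S;\pi,m)$ for every result $t$, every full-support prior $\pi$, and every nonempty $S\subsetneq X_k$.*

For binary variables this is the definition in Obradović and Ziegler (2024). To measure informativeness we use the Youden index

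$$J(\theta):=\max_{T\subseteq X_0,\ y,\bar y\in X_k}\big[\theta(T|y)-\theta(T|\bar y)\big].$$

In the binary case it is the absolute value of sensitivity plus specificity minus one. The studies *certify* the index $\min_{\theta\in\Theta(m)}J(\theta)$.

#### 2.2.2 Reduction to Binary Subtables

A *binary restriction* $\omega=(\mathbf x_0,\dots,\mathbf x_k)$ selects one pair for each variable. We write $\mathrm{OR}_M(\omega)$, $d_M(\omega)$ and $\mathsf Y_M(\omega)$ for the values at the two relevant pairs. Define

$$\ell(\omega):=\sum_{i=1}^k d_{P_i}(\omega),\qquad L(\omega):=\left(\frac{\max\{1-\ell(\omega),0\}}{\ell(\omega)}\right)^2 .$$

If each variable were a fair coin on its pair, then $t$ and $y$ would disagree with probability at most $\ell(\omega)$. Their odds ratio would then be at least $L(\omega)$.

A positive matrix $C$ on $X_0\times X_k$ represents a hypothesis about the odds ratios between test and truth. Independence is $C\equiv1$. The distance from a positive table $E$ to this hypothesis is

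$$\rho(E,C):=\max_{\mathbf x_0,\mathbf x_k}\left|\log\frac{\mathrm{OR}_E(\mathbf x_0,\mathbf x_k)}{\mathrm{OR}_C(\mathbf x_0,\mathbf x_k)}\right| .$$

We set $\rho(E,C)=\infty$ if $E$ has a zero entry.

**Theorem 1.** *Maintain Assumptions 1 and 2. For every positive matrix $C$ on $X_0\times X_k$,*

$$\sup_m\ \min_{E\in\mathcal E(m)}\rho(E,C)\ =\ \log\max\left\{1,\ \max_\omega\frac{L(\omega)}{\mathrm{OR}_C(\omega)}\right\}. \tag{1}$$

*In particular, the tables $P_1^m,\dots,P_k^m,C^m$ are margins of one joint distribution for every $m$ if and only if*

$$d_C(\omega)\ \le\ \sum_{i=1}^k d_{P_i}(\omega)\qquad\text{for every binary restriction }\omega. \tag{2}$$

The lower bound in (1) comes from concentrating the marginals on one restriction. The upper bound is the substantive part. A different pair of reference results may be critical for each odds ratio of $(t,y)$, yet one joint distribution must control all these odds ratios together.

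The proof considers the distribution that maximizes entropy, less a growing penalty for departing from $C$. If it stays away from $C$, its log-linear interactions must diverge and conflict around the cycle. We select the binary restriction on which the conflict is strongest and show that its triangle inequality becomes binding. This bounds the remaining distance.

#### 2.2.3 Characterizing Dilation

Let $\ell^*:=\min_\omega\ell(\omega)$. It is the length of a shortest path through a layered graph whose vertices are pairs, so it is easy to compute.

**Theorem 2.** *Maintain Assumptions 1 and 2.*

1. *The index test is a dilation at every $m$ if and only if $\ell^*\ge1/2$.*
2. *$\displaystyle\sup_m\min_{\theta\in\Theta(m)}J(\theta)=\max\{1-2\ell^*,0\}$.*
3. *Let $b\in[0,1)$. The set $\mathcal E(m)$ contains, for every $m$, all positive tables with margins $(m_0,m_k)$ and Yule coefficients in $[-b,b]$ if and only if $b\le2\ell^*-1$.*
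4. *The set $\mathcal E(m)$ contains, for every $m$, all tables with margins $(m_0,m_k)$ if and only if $\ell^*\ge1$.*

Every discordance of a table is at least the one given by its largest odds ratio. This yields a condition with one number per study.

**Corollary 1.** *Maintain Assumptions 1 and 2, and suppose no odds ratio of $P_i$ exceeds $\Omega_i$. The index test is a dilation at every $m$ if $\sum_i1/(1+\sqrt{\Omega_i})\ge1/2$. With one reference, this condition reads*

$$(\sqrt{\Omega_1}-1)(\sqrt{\Omega_2}-1)\le4 .$$

The condition cannot be weakened, since binary tables with odds ratios $\Omega_i$ have $\ell^*=\sum_i1/(1+\sqrt{\Omega_i})$.

**Remark 1.** *Part 2 limits the value of the test in any decision problem with payoffs in $[0,1]$. Fix a minimizing $\theta$ and a state $y_0$. Under $\theta$, a decision rule loses at most $J(\theta)$ if the test result is replaced by an independent draw from $\theta(\cdot|y_0)$. Hence the guaranteed gain from using the test is at most $\max\{1-2\ell^*,0\}$.*

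**Remark 2.** *The odds ratios of $P_k$ depend only on the reference's conditional error rates. A dilation can therefore be established even when prevalence is not identified. The identified set is then a union of sets $\Theta(m)$, and the inclusion in Definition 1 survives taking unions.*

### 2.3 Numerical Examples

Obradović and Ziegler (2024, Tables 1–3) compare three index tests with a reference whose sensitivity and specificity are $0.9$. This reference has odds ratio $81$ and discordance $0.1$. Table 1 applies Theorem 2 to their examples.

*Table 1: Three index tests compared with a reference of odds ratio 81.*

| Odds ratio of $(t,r)$ | $\ell^*$ | Conclusion at all marginals |
|---|---|---|
| $1$ | $0.6$ | Dilation, and every table with odds ratios at most $2.25$ is possible |
| $2.25$ | $0.5$ | Dilation |
| $16$ | $0.3$ | Certified Youden index at most $0.4$ |

The second test is the one they find to be only just a dilation. Each conclusion in Table 1 remains true with any number of classes, provided the stated odds ratios are upper bounds.

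The next example shows why the two tables must be evaluated at the same pair of reference results. Let $r$ take four values. Given these values, let the odds of $t=1$ be $(1/9,\,9,\,1,\,1)$ and the odds of $y=1$ be $(1,\,1,\,1/9,\,9)$. Both tables contain an odds ratio of $81$, so Corollary 1 does not apply. The smallest sum of discordances is $0.1+0.5$ on the results $\{1,2\}$ or $\{3,4\}$, and $0.25+0.25$ on any other two results. Thus $\ell^*=1/2$, and Theorem 2 gives a dilation at all marginals.

Finally, the criterion is not necessary at given marginals. Take three classes, and let both tables have conditional probabilities $0.65$ on the diagonal and $0.175$ elsewhere. Then $\ell^*\approx0.42$. Nevertheless, independence is feasible at uniform marginals. Draw $t$ and $y$ independently, and let $r$ copy each with probability $0.475$ and be a fresh uniform draw otherwise. By Lemma A6, the test is a dilation at these marginals.

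## 3 Inference

Failing to reject a dilation does not establish one. Theorem 2 lets us reverse the hypotheses:

$$H_0:\ t\text{ is not a dilation at the actual marginals}\qquad\text{vs.}\qquad H_1:\ t\text{ is a dilation there}.$$

Let $k=2$, and replace knowledge of the tables by the following assumption.

**Assumption 3.** *(Sampling and Reference Bounds) The data are $n$ independent draws from $P_1$. Known numbers $\delta(\mathbf r)\in(0,1/2)$ satisfy $d_{P_2}(\mathbf r,\mathbf y)\ge\delta(\mathbf r)$ for all pairs $\mathbf r,\mathbf y$.*

Put $\psi(\mathbf r):=\big[(1+2\delta(\mathbf r))/(1-2\delta(\mathbf r))\big]^2$. For pairs $\mathbf t,\mathbf r$, let $a,b,c,e$ be the counts in cells $(t,r),(t,\bar r),(\bar t,r),(\bar t,\bar r)$. Define

$$w_j:=\frac{\psi(\mathbf r)^j}{(a+j)!\,(b-j)!\,(c-j)!\,(e+j)!},\qquad p(\mathbf t,\mathbf r):=\frac{\sum_{j\le0}w_j}{\sum_jw_j},$$

where $j$ ranges over the integers that keep all four arguments nonnegative. This is the classical exact conditional $p$-value for an odds ratio. Following the intersection-union principle (Berger, 1982), let $p_n:=\max_{\mathbf t,\mathbf r}p(\mathbf t,\mathbf r)$.

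**Theorem 3.** *Let $k=2$ and maintain Assumptions 2 and 3. Under $H_0$, $\Pr(p_n\le\alpha)\le\alpha$ for all $n$ and all $\alpha\in(0,1)$. If $\mathrm{OR}_{P_1}(\mathbf t,\mathbf r)<\psi(\mathbf r)$ for all pairs, then $p_n\to0$ almost surely.*

The test needs neither an estimate of prevalence nor a correction for the number of subtables. It is designed to detect the dilations that the odds ratios imply.

## 4 Applications

### 4.1 Successive approvals

An approved test may become the reference for its successor. Obradović and Ziegler (2024) discuss approval thresholds of 80% sensitivity and 97% specificity. A test that just meets them has odds ratio $388/3$ and discordance $0.0808$.

Consider a chain of positive tables, with any numbers of classes, in which no odds ratio exceeds $388/3$. Count the comparison with the truth as one link. By Theorem 2, seven links make the final test a dilation. With thirteen links, every joint law of that test and the truth with the right margins is possible. For binary tests that just meet the thresholds, neither number can be lowered.

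An analyst who assumed a Markov chain would reach a different conclusion. For those binary tests at uniform marginals, the Markov assumption gives a Youden index of about $0.29$ after seven links.

### 4.2 Continuous scores and the marginal problem

Since (2) does not involve the number of classes, its sufficiency extends to continuous variables with bounded densities. Odds ratios of a density are defined by the same formula as for a matrix.

**Proposition 1.** *Let $X_0,\dots,X_k$ be Polish spaces with Borel probability measures $m_0,\dots,m_k$. Let $P_i$ be a coupling of $m_{i-1}$ and $m_i$, and let $E$ be a coupling of $m_0$ and $m_k$. Suppose they have Borel densities $A_i$ and $C$ with respect to the products of their margins, bounded above and away from zero. If $d_C(\omega)\le\sum_id_{A_i}(\omega)$ for every $\omega$, then $P_1,\dots,P_k,E$ are margins of one probability measure.*

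Gladkov et al. (2022, Theorem 2.6 and Section 3.5) consider three consistent pairwise distributions whose densities, with respect to products $\nu_i\otimes\nu_j$ of some probability measures, lie in an interval $[a,\lambda a]$ with $a>0$. They study the constant $\lambda_{32}$ up to which a joint distribution must exist, and construct one for $\lambda=3/2$. Proposition 1 determines the optimal value.

**Corollary 2.** *On Polish spaces, three consistent pairwise distributions with such densities have a joint distribution whenever $\lambda\le2$. This fails for every $\lambda>2$.*

The failure above 2 is the familiar example of three negatively correlated coins. The new statement is existence.

## 5 Extensions and Discussion

### 5.1 General networks of studies

Let $G$ be any finite simple graph. Each vertex $v$ carries a variable with finitely many values, at least two, and each edge $uv$ carries a positive matrix $A_{uv}$. Marginals and binary restrictions are defined as before.

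Call $(A_{uv})$ *universally compatible* if the tables $A^m_{uv}$ have a joint distribution for every $m$. Call it *coin-compatible* if, for every binary restriction $\omega$, there are random signs $(\sigma_v)$ with $\Pr(\sigma_u\ne\sigma_v)=d_{A_{uv}}(\omega)$ on every edge.

**Theorem 4.** *For positive matrices on a finite simple graph $G$:*

1. *Universal compatibility implies coin-compatibility.*
2. *Coin-compatibility of $(A_{uv})$ implies universal compatibility of the entrywise square roots $(\sqrt{A_{uv}})$.*
3. *The converse of part 1 holds if $G$ is a cycle. It fails for the complete graph on four vertices.*

Thus binary restrictions control every network up to a factor of two in the log odds ratios, whatever its size and numbers of classes. We do not know whether this factor is optimal.

### 5.2 Scope and policy implications

A regulator who knows only the odds ratios, and finds $\ell^*\ge1/2$, can conclude that the studies do not establish that the test is informative. Further separate studies of this kind do not help. If several chains share only $t$ and $y$ and each has $\ell^*\ge1/2$, Theorem 1 gives each a joint law with $t$ independent of $y$. These laws can be joined by making the chains conditionally independent given $(t,y)$.

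Conversely, $\ell^*<1/2$ does not certify a test, because the actual marginals then matter. Our results also leave out references with structural zeros. In particular, they do not cover the CT application of Obradović and Ziegler (2024), whose reference is perfectly specific.

## A Proofs for Section 2

In the appendix a pair may be *degenerate*, meaning $x=\bar x$. Every odds ratio involving such a pair equals $1$, so its Yule coefficient is $0$ and its discordance is $1/2$. We begin with three elementary facts.

**Lemma A1.** *Let $E$ be a probability table with positive margins $\mu,\mu'$. If $E(x,\bar z)E(\bar x,z)\le B\,E(x,z)E(\bar x,\bar z)$ for all $x,\bar x,z,\bar z$, then $E(x,z)\ge\mu(x)\mu'(z)/B$.*

*Proof.* Sum over $\bar x$ and $\bar z$. □

For two nondegenerate pairs, the *coin table with parameter $d$* puts mass $(1-d)/2$ on each of $(x,z),(\bar x,\bar z)$ and mass $d/2$ on each of $(x,\bar z),(\bar x,z)$.

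**Lemma A2.** *Let $\omega$ be a nondegenerate restriction. Let the marginals $m^n$ converge to the uniform distributions on its pairs.*

1. *For any positive matrix $M$, the tables $M^{m^n}$ converge to the coin table with parameter $d_M(\omega)$.*
2. *If $E^n\in\mathcal E(m^n)$, every limit point of $(E^n)$ is a coin table with parameter at most $\ell(\omega)$.*

*Proof.* Any table with the limiting margins is a coin table with some parameter $d$. In part 1, the cross-product identity defining the odds ratio passes to the limit. It gives $(1-d)^2=\mathrm{OR}_M(\omega)d^2$, so $d=d_M(\omega)$.

For part 2, pass to a subsequence along which the underlying joint distributions converge. In the limit, each variable takes the first or the second value of its pair. By part 1, $x_{i-1}$ and $x_i$ take different positions with probability $d_{P_i}(\omega)$. If $x_0$ and $x_k$ take different positions, so do two consecutive variables. The union bound gives the claim. □

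**Lemma A3.** *Let $\mathcal Q$ be the set of distributions on a finite product with prescribed margins on some sets of coordinates. Suppose $\mathcal Q$ has a positive element. Let $\gamma>0$, and let $B_e$ be positive matrices indexed by some pairs $e$ of coordinates. Then*

$$\sum Q\log Q+\gamma\sum_e\sum Q_e\log(Q_e/B_e)$$

*has a positive minimizer on $\mathcal Q$. This minimizer is the product of $\prod_e(B_e/Q_e)^\gamma$ and one positive function of each prescribed set of coordinates.*

*Proof.* A minimizer $Q$ exists by compactness. Move a fraction $\varepsilon$ of the way toward a positive element of $\mathcal Q$. Each zero entry of $Q$ or of a $Q_e$ contributes $c\,\varepsilon\log\varepsilon+O(\varepsilon)$ for some $c>0$. All other terms change by $O(\varepsilon)$. A zero entry would therefore contradict minimality. Since $Q$ is positive, the Lagrange conditions for the linear constraints apply. They say that $\log Q+\gamma\sum_e\log(Q_e/B_e)$ is a sum of functions of the prescribed sets. □

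The next lemma shows that a single pair of values of each intermediate variable bounds the association transmitted along a path.

**Lemma A4.** *Let $M=F_1\cdots F_j$ be a matrix product of $j\ge2$ positive matrices. For any end pairs $\mathbf x_0,\mathbf x_j$, there are possibly degenerate pairs $\mathbf x_1,\dots,\mathbf x_{j-1}$ such that*

$$\mathsf Y_M(\mathbf x_0,\mathbf x_j)\le\prod_{i=1}^j\mathsf Y_{F_i}(\mathbf x_{i-1},\mathbf x_i).$$

*There are also intermediate pairs for which the reverse inequality holds.*

*Proof.* The last sentence follows by reversing $\mathbf x_0$, which changes the sign of both sides.

First let $j=2$, with end pairs $(x,\bar x)$ and $(z,\bar z)$. For each intermediate value $r$, put $a_r=F_1(x,r)/F_1(\bar x,r)$ and $b_r=F_2(r,z)/F_2(r,\bar z)$. The odds ratio of $M$ is the value of

$$R(w):=\frac{(\sum_rw_ra_rb_r)(\sum_rw_r)}{(\sum_rw_ra_r)(\sum_rw_rb_r)}$$

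at weights $w_r\propto F_1(\bar x,r)F_2(r,\bar z)$. Let $c$ be the maximum of $R$ over all probability vectors. Point masses give $R=1$, so $c\ge1$. If $c=1$, then $\mathsf Y_M\le0$ and a degenerate pair works. Suppose $c>1$, and take a maximizer $w$ with the smallest support.

We claim that this support has two points. Put $v_r=(a_rb_r,1,a_r,b_r)\in\mathbb R^4$. The vectors $v_r$ in the support are linearly independent. Otherwise we could move $w$ along a linear dependence until a weight vanishes, without changing $v^*:=\sum_rw_rv_r$. Let $U$ be their span, and consider the quadratic form

$$q(\xi)=\xi_1\xi_2-c\,\xi_3\xi_4 .$$

It is nonpositive on the cone generated by these vectors. It vanishes at $v^*$, which lies in the interior of that cone relative to $U$. Hence $v^*$ is a local maximum of $q$ on $U$, and $q$ is negative semidefinite on $U$. However, $q$ is positive definite on the plane $\{(s,s,u,-u):s,u\in\mathbb R\}$. So $U$ meets this plane only at $0$, and $\dim U\le2$. Since $c>1$, the support has exactly two points.

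Call them $\mathbf r=(r,\bar r)$, and put $\alpha=a_r/a_{\bar r}$, $\beta=b_r/b_{\bar r}$ and $h=w_r/w_{\bar r}$. Then $\alpha$ and $\beta$ are the odds ratios of $F_1$ and $F_2$ through $\mathbf r$, and

$$c=1+\frac{(\alpha-1)(\beta-1)}{1/h+\alpha+\beta+h\alpha\beta}.$$

The numerator is positive because $c>1$. The denominator is at least $(\sqrt\alpha+\sqrt\beta)^2$. Hence $\sqrt c\le(1+\sqrt{\alpha\beta})/(\sqrt\alpha+\sqrt\beta)$, and

$$\mathsf Y_M\le\frac{\sqrt c-1}{\sqrt c+1}\le\frac{\sqrt\alpha-1}{\sqrt\alpha+1}\cdot\frac{\sqrt\beta-1}{\sqrt\beta+1}.$$

For $j>2$, apply this case to $M=(F_1\cdots F_{j-1})F_j$. Reversing the resulting pair $\mathbf x_{j-1}$ leaves the product of the two coefficients unchanged, so we may assume $\mathsf Y_{F_j}\ge0$. Now apply the induction hypothesis to $F_1\cdots F_{j-1}$. □

**Lemma A5.** *Let $Q(x_0,\dots,x_k)=H(x_0,x_k)\prod_{i=1}^kF_i(x_{i-1},x_i)$ be a distribution with positive factors. Define*

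$$\tau_0(\omega):=-\mathsf Y_H(\omega),\qquad\tau_i(\omega):=\mathsf Y_{F_i}(\omega)\quad(1\le i\le k),\qquad\Pi:=\max_\omega\prod_{i=0}^k\tau_i(\omega).$$

*If $\Pi>0$, there is a nondegenerate restriction $\omega$ with $\tau_0(\omega)\ge\Pi$ and*

$$\sum_{i=1}^kd_{Q_{i-1,i}}(\omega)-d_{Q_{0,k}}(\omega)\ \le\ \frac1\Pi-1 . \tag{3}$$

*Proof.* Let $\omega$ attain $\Pi$. It is nondegenerate, since a degenerate pair makes the product zero. Reversing one pair changes the signs of exactly two of the $\tau_i$. Reverse $\mathbf x_1,\dots,\mathbf x_k$ in turn, as needed, to make $\tau_1,\dots,\tau_k$ positive. Then $\tau_0$ is positive too. Write $\tau_i=\tau_i(\omega)$. All these numbers lie in $(0,1)$, so $\Pi<\tau_i$ for each $i$.

Fix $i\ge1$. Summing out the other variables gives

$$Q_{i-1,i}(x_{i-1},x_i)=F_i(x_{i-1},x_i)\,M_i(x_i,x_{i-1}),\qquad M_i:=F_{i+1}\cdots F_k\,H^{\top}F_1\cdots F_{i-1}.$$

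By the last sentence of Lemma A4, there is a possibly degenerate restriction $\omega'$ that agrees with $\omega$ at positions $i-1$ and $i$ and satisfies

$$\mathsf Y_{M_i}(\omega)\ \ge\ -\prod_{j\ne i}\tau_j(\omega')\ \ge\ -\frac\Pi{\tau_i}.$$

The second inequality uses the maximality of $\Pi$ and $\tau_i(\omega')=\tau_i>0$.

Odds ratios multiply under entrywise products. Yule coefficients $s,s'$ therefore combine to $(s+s')/(1+ss')$, which is increasing in each argument on $(-1,1)$. Hence

$$\mathsf Y_{Q_{i-1,i}}(\omega)\ge\frac{\tau_i-\Pi/\tau_i}{1-\Pi},$$

and so

$$d_{Q_{i-1,i}}(\omega)\le\frac{(1-\tau_i)(1+\Pi/\tau_i)}{2(1-\Pi)}\le\frac{1-\tau_i}{1-\Pi}\le\frac{\log(1/\tau_i)}{1-\Pi}. \tag{4}$$

For the remaining edge, $Q_{0,k}$ is the entrywise product of $H$ and $M_0:=F_1\cdots F_k$. Lemma A4 and maximality give $\mathsf Y_{M_0}(\omega)\le\Pi/\tau_0$. Thus $-\mathsf Y_{Q_{0,k}}(\omega)\ge(\tau_0-\Pi/\tau_0)/(1-\Pi)$, and the same calculation yields

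$$1-d_{Q_{0,k}}(\omega)\le\frac{\log(1/\tau_0)}{1-\Pi}. \tag{5}$$

The right sides of (4) and (5) add up to $\log(1/\Pi)/(1-\Pi)$. This is at most $1/\Pi$, because $\log(1/\Pi)\le1/\Pi-1$. Adding the left sides gives (3). □

**Proof of Theorem 1.** Let $\Delta$ be the right side of (1), and put $\varphi(s)=1/(1+\sqrt s)$. For $s>0$, the inequality $s\ge L(\omega)$ is equivalent to $\varphi(s)\le\ell(\omega)$. Therefore

$$\varphi\big(e^\Delta\,\mathrm{OR}_C(\omega)\big)\le\ell(\omega)\qquad\text{for every nondegenerate }\omega, \tag{6}$$

and $\Delta=0$ is equivalent to (2).

*Upper bound.* Fix $m$. Apply Lemma A3 to the distributions with margins $P_1^m,\dots,P_k^m$, with the single penalty matrix $C$. The Markov chain is a positive element of this set. For each $\gamma>0$ we obtain a distribution of the form in Lemma A5, with

$$H=(C/E_\gamma)^\gamma\ \text{entrywise},\qquad E_\gamma:=Q_{0,k}\in\mathcal E(m).$$

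Put $g_\gamma=\log(\mathrm{OR}_{E_\gamma}/\mathrm{OR}_C)$, a function of the two end pairs. Then $\tau_0=\tanh(\gamma g_\gamma/4)$. Since reversing a pair changes the sign of $g_\gamma$, its maximum is $G_\gamma:=\rho(E_\gamma,C)$.

We claim that $\limsup_{\gamma\to\infty}G_\gamma\le\Delta$. Suppose instead that $G_\gamma\ge\Delta+\eta$ for some $\eta>0$ along a sequence $\gamma\to\infty$. Let $c=\max\log\mathrm{OR}_C\ge0$ and $z=(\gamma G_\gamma-c)/4$. Then $z\to\infty$, and we may assume $z>0$.

At end pairs attaining $G_\gamma$, we have $\tau_0\ge\tanh z$. The matrix $M_0=F_1\cdots F_k$ equals $E_\gamma/H$ entrywise, so at the same pairs

$$\log\mathrm{OR}_{M_0}=\log\mathrm{OR}_C+(1+\gamma)G_\gamma\ge4z .$$

Lemma A4 supplies intermediate pairs with $\prod_{i\ge1}\tau_i\ge\tanh z$. Consequently

$$\Pi\ge\tanh^2z\longrightarrow1 .$$

Let $\omega_\gamma$ be the restriction from Lemma A5. Its end pairs need not attain $G_\gamma$, but they nearly do. Indeed,

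$$\frac{\gamma\,g_\gamma(\omega_\gamma)}4\ \ge\ \operatorname{artanh}\Pi\ \ge\ \operatorname{artanh}(\tanh^2z)=\tfrac12\log\cosh2z\ \ge\ z-1 .$$

Thus $g_\gamma(\omega_\gamma)\ge G_\gamma-(c+4)/\gamma\ge\Delta+\eta/2$ for large $\gamma$. The tables $Q_{i-1,i}=P_i^m$ have the discordances of $P_i$. Since $\varphi$ is strictly decreasing, (3) and (6) give

$$\frac1\Pi-1\ \ge\ \ell(\omega_\gamma)-d_{E_\gamma}(\omega_\gamma)\ \ge\ \min_\omega\Big[\varphi\big(e^\Delta\mathrm{OR}_C(\omega)\big)-\varphi\big(e^{\Delta+\eta/2}\mathrm{OR}_C(\omega)\big)\Big].$$

The right side is a positive constant, while the left side tends to zero. This contradiction proves the claim.

It follows that $\inf_{E\in\mathcal E(m)}\rho(E,C)\le\Delta$. By Lemma A1, the entries of tables in a finite sublevel set of $\rho(\cdot,C)$ on $\mathcal E(m)$ are bounded away from zero. These sublevel sets are therefore compact, and the infimum is attained.

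*Lower bound.* There is nothing to prove if $\Delta=0$. Otherwise let $\omega$ attain the maximum in (1), so that $\ell(\omega)<1$. Take $m^n$ as in Lemma A2, and let $E^n$ minimize $\rho(\cdot,C)$ on $\mathcal E(m^n)$. Every limit point of $(E^n)$ is a coin table with parameter at most $\ell(\omega)$. Hence $\liminf_n\mathrm{OR}_{E^n}(\omega)\ge L(\omega)$, and $\liminf_n\rho(E^n,C)\ge\Delta$. This proves (1).

Finally, a table $E\in\mathcal E(m)$ has $\rho(E,C)=0$ exactly when $E=C^m$. So $C^m\in\mathcal E(m)$ for all $m$ exactly when $\Delta=0$, which is (2). □

**Lemma A6.** *Under Assumptions 1 and 2, if $m_0\otimes m_k\in\mathcal E(m)$, then the index test is a dilation at $m$.*

*Proof.* Fix $t$, $\pi$ and $S$ as in Definition 1. The post-test probability under $E$ equals $\pi(S)$ exactly when

$$\Lambda(E):=\sum_y\pi(y)\big(\mathbf 1_S(y)-\pi(S)\big)\frac{E(t,y)}{m_k(y)}=0 .$$

This holds for $E=m_0\otimes m_k$. It remains to find an element of $\mathcal E(m)$ for which it fails.

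Choose $\bar t\ne t$, $y\in S$ and $\bar y\notin S$. Let $D$ equal $1$ at $(t,y)$ and $(\bar t,\bar y)$, equal $-1$ at $(t,\bar y)$ and $(\bar t,y)$, and vanish elsewhere. Then $D$ has zero margins and $\Lambda(D)>0$. Start from the positive Markov chain with margins $P_i^m$, and add $\varepsilon D(x_0,x_k)$ at one fixed value of $(x_1,\dots,x_{k-1})$. For small $\varepsilon>0$ this is a distribution with the same consecutive margins. The two distributions give different values of $\Lambda$, so one of these values is nonzero. □

**Proof of Theorem 2.** Let $\omega^*$ attain $\ell^*$, with end pairs $(t,\bar t)$ and $(y,\bar y)$. Take $m^n$ as in Lemma A2 for $\omega^*$. A coin table with parameter $d$ has $\theta(t|y)-\theta(t|\bar y)=1-2d$. Hence

$$\liminf_n\ \min_{\theta\in\Theta(m^n)}\big[\theta(t|y)-\theta(t|\bar y)\big]\ \ge\ 1-2\ell^* . \tag{7}$$

*Part 1.* If $\ell^*\ge1/2$, then (2) holds for $C\equiv1$. Theorem 1 and Lemma A6 give a dilation at every $m$.

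If $\ell^*<1/2$, then by (7) there are $m$ and $c>0$ with $\theta(t|y)-\theta(t|\bar y)\ge c$ on $\Theta(m)$. Take a full-support prior with $\pi(y)=\pi(\bar y)=(1-\varepsilon)/2$, where $\varepsilon$ is small, or zero if $|X_k|=2$. For every $\theta\in\Theta(m)$,

$$\theta(t|y)-\sum_{y'}\pi(y')\theta(t|y')\ \ge\ \frac{c(1-\varepsilon)}2-\varepsilon\ >\ 0 .$$

So every post-test probability of $\{y\}$ after the result $t$ exceeds $\pi(y)$. The test is not a dilation at $m$.

*Part 2.* The lower bound follows from (7) and $J\ge0$. For the upper bound, put $K=\max\{1,L(\omega^*)\}$. By Theorem 1 with $C\equiv1$, each $\mathcal E(m)$ contains a positive table with all odds ratios at most $K$. Let $\theta$ be its conditional distribution.

Fix a nonempty $T\subsetneq X_0$ and two states, and let $p$ and $q$ be the probabilities of $T$ in these states. Summing the odds-ratio inequalities gives $p(1-q)\le Kq(1-p)$. Put $u=\sqrt{p(1-q)}$ and $v=\sqrt{q(1-p)}$. By Cauchy–Schwarz, $u+v\le1$. Therefore

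$$p-q=(u+v)^2\,\frac{u-v}{u+v}\ \le\ \frac{\sqrt K-1}{\sqrt K+1}=\max\{1-2\ell^*,0\}.$$

*Part 3.* If $b\le2\ell^*-1$, every table in question has discordances at most $(1+b)/2\le\ell^*$, and Theorem 1 applies. If $b>2\ell^*-1$, let $C$ equal $\big((1-b)/(1+b)\big)^2$ at $(t,y)$ and $1$ elsewhere. Its Yule coefficients lie in $[-b,b]$, and $d_C(\omega^*)=(1+b)/2>\ell^*$. By Theorem 1, $C^m\notin\mathcal E(m)$ for some $m$.

*Part 4.* Let $b$ increase to $1$ in part 3. Positive tables are dense among the tables with given positive margins, and $\mathcal E(m)$ is closed. □

## B Proofs for Sections 3 and 4

**Proof of Theorem 3.** Under $H_0$, Theorem 2 gives $\ell^*<1/2$. So there are nonrandom pairs $\mathbf t,\mathbf r$ with $d_{P_1}(\mathbf t,\mathbf r)<1/2-\delta(\mathbf r)$, that is, with $\mathrm{OR}_{P_1}(\mathbf t,\mathbf r)>\psi(\mathbf r)$.

Condition on the row and column totals of this subtable. The count $a$ then has the noncentral hypergeometric law with parameter $\mathrm{OR}_{P_1}(\mathbf t,\mathbf r)$. This family has a monotone likelihood ratio, so it is stochastically increasing in its parameter. The statistic $p(\mathbf t,\mathbf r)$ is the distribution function for the smaller parameter $\psi(\mathbf r)$, evaluated at $a$. Hence $\Pr(p_n\le\alpha)\le\Pr(p(\mathbf t,\mathbf r)\le\alpha)\le\alpha$.

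For consistency, fix any $\mathbf t,\mathbf r$. The ratio

$$\frac{w_{j+1}}{w_j}=\frac{\psi(\mathbf r)(b-j)(c-j)}{(a+j+1)(e+j+1)}$$

is decreasing in $j$. By the strong law of large numbers and $\mathrm{OR}_{P_1}<\psi$, there is $\varepsilon>0$ such that, almost surely for large $n$, we have $b,c>2\varepsilon n$ and this ratio is at least $1+\varepsilon$ for all admissible $j\le\varepsilon n$. Put $h=\lfloor\varepsilon n\rfloor$. Then $w_{j+h}\ge(1+\varepsilon)^hw_j$ for all admissible $j\le0$, so $p(\mathbf t,\mathbf r)\le(1+\varepsilon)^{-h}\to0$. There are finitely many subtables. □

**Proof of Proposition 1.** The assumed inequality also holds for degenerate restrictions. A degenerate intermediate pair makes its right side at least $1$. A degenerate end pair makes its left side $1/2$ and its right side at least $1/2$.

Draw independent i.i.d. sequences $(\xi_i^a)_{a\ge1}$ from $m_i$ for $i=0,\dots,k$. Evaluate each of the $k+1$ densities at the first $N$ sample points of its two variables. This gives positive $N\times N$ matrices satisfying (2). By Theorem 1, their rescalings to uniform margins are the margins of a distribution $Q^N$ on $\{1,\dots,N\}^{k+1}$.

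We show that the rescaling has a vanishing effect. Let $M$ be one of the matrices, with row means $u_a$, column means $v_b$ and overall mean $\bar M$. The underlying density is bounded and integrates to $1$ in either variable, for almost every value of the other. By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, almost surely $u_a$ and $v_b$ tend to $1$ uniformly. Put

$$R=\frac M{N^2\bar M},\qquad T(a,b)=\frac{M(a,b)-u_a-v_b+\bar M+1}{N^2}.$$

The table $T$ has uniform margins. Since $M$ is bounded away from zero, $T/R\to1$ uniformly.

Let $S$ be the rescaling of $M$ to uniform margins. Then $\log(S/R)$ is a row function plus a column function, and $S$ and $T$ have the same margins. The Kullback–Leibler divergences therefore satisfy

$$\mathrm{KL}(S\|R)=\mathrm{KL}(T\|R)-\mathrm{KL}(T\|S)\le\mathrm{KL}(T\|R)\to0 .$$

By Pinsker's inequality and $\bar M\to1$, we get $\sum_{a,b}|S(a,b)-M(a,b)/N^2|\to0$.

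Now map $Q^N$ to the sample points. For bounded continuous $f$, the bounded-differences inequality and Borel–Cantelli give

$$N^{-2}\sum_{a,b}f(\xi^a_{i-1},\xi^b_i)\,A_i(\xi^a_{i-1},\xi^b_i)\to\int f\,dP_i\qquad\text{almost surely},$$

and likewise for $E$. Apply this to countable convergence-determining families of functions. Almost surely, the $k+1$ two-way margins of the image of $Q^N$ converge weakly to $P_1,\dots,P_k,E$. Fix such a realization. The images are tight because their margins converge, and any weak limit point has the required margins. □

**Proof of Corollary 2.** Modify the densities on null sets so that they lie in $[a,\lambda a]$ everywhere. The one-dimensional densities can be taken in the same interval. Dividing by them gives densities with respect to the products of the margins. These are bounded above and away from zero, and have the same odds ratios as before. For $\lambda\le2$, all odds ratios lie in $[1/4,4]$, so all discordances lie in $[1/3,2/3]$. Proposition 1 applies with $k=2$.

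For $\lambda>2$, prescribe three fair coins, any two of which disagree with probability $\lambda/(1+\lambda)>2/3$. The density ratio is $\lambda$. No joint distribution exists, since at most two of the three pairs can disagree. □

## C Proofs for Section 5

**Proof of Theorem 4.** *Part 1.* Fix $\omega$ and let the marginals concentrate on it as in Lemma A2. Any limit point of the corresponding joint distributions provides the required signs.

*Part 2.* Let $V$ be the vertex set and put $B_e=\sqrt{A_e}$, so that $d_{A_e}=1/(1+\mathrm{OR}_{B_e})$. Coin-compatibility extends to degenerate restrictions. To see this, replace each degenerate pair by any nondegenerate one, take the resulting signs, and redraw the signs at those vertices as independent fair coins.

Fix $m$ and $\gamma>0$. Lemma A3, with the one-dimensional margins prescribed, gives a positive distribution

$$Q=\prod_v\phi_v\prod_e(B_e/Q_e)^\gamma$$

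with marginals $m$. Put $g_e=\log(\mathrm{OR}_{Q_e}/\mathrm{OR}_{B_e})$.

Draw $x,x'$ independently from $Q$, and draw independent fair signs $\sigma_v$. Define a random restriction $\omega$ by $\mathbf x_v=(x_v,x'_v)$ if $\sigma_v=1$ and $\mathbf x_v=(x'_v,x_v)$ otherwise. In the product $Q(x)Q(x')$, the factors $\phi_v(x_v)\phi_v(x_v')$ depend only on $\omega$. An edge $e=uv$ contributes the numerator of the odds ratio of $(B_e/Q_e)^\gamma$ if $\sigma_u=\sigma_v$, and its denominator otherwise. Therefore

$$\Pr(\sigma\mid\omega)\propto e^{\gamma W_\omega(\sigma)},\qquad W_\omega(\sigma):=\sum_{e=uv}g_e(\omega)\,\mathbf 1\{\sigma_u\ne\sigma_v\}.$$

The entropy of this conditional law is at most $|V|\log2$. Adding $\gamma\,\mathbb E[W_\omega(\sigma)\mid\omega]$ to that entropy gives $\log\sum_\sigma e^{\gamma W_\omega(\sigma)}$, which is at least $\gamma\max_\sigma W_\omega(\sigma)$. Hence

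$$\mathbb E[W_\omega(\sigma)\mid\omega]+\frac{|V|\log2}\gamma\ \ge\ \max_\sigma W_\omega(\sigma)\ \ge\ \sum_e\frac{g_e(\omega)}{1+\mathrm{OR}_{B_e}(\omega)}.$$

The last step averages $W_\omega$ over the signs given by coin-compatibility.

On the other hand, conditioning only on the two pairs of the edge $e=uv$ gives $\Pr(\sigma_u\ne\sigma_v\mid\mathbf x_u,\mathbf x_v)=1/(1+\mathrm{OR}_{Q_e})$. Taking expectations, we obtain

$$\sum_e\mathbb E\left[g_e\left(\frac1{1+\mathrm{OR}_{B_e}}-\frac1{1+\exp(g_e)\,\mathrm{OR}_{B_e}}\right)\right]\le\frac{|V|\log2}\gamma . \tag{8}$$

Each expression in brackets is nonnegative, and it is bounded away from zero when $g_e$ is.

Let $\gamma\to\infty$ along a sequence for which $Q\to Q^\infty$. Fix an edge and two pairs. These pairs are drawn with probability equal to the average of the two cross-products of $Q_e$. By (8), either both cross-products tend to zero or $g_e\to0$ at these pairs. In both cases

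$$Q^\infty_e(x,z)\,Q^\infty_e(\bar x,\bar z)=\mathrm{OR}_{B_e}(\mathbf x,\mathbf z)\;Q^\infty_e(x,\bar z)\,Q^\infty_e(\bar x,z).$$

By Lemma A1, $Q^\infty_e$ is positive. It has the margins and odds ratios of $B_e^m$, so it equals $B_e^m$.

*Part 3.* On a cycle, coin-compatibility implies (2) by the union bound, and Theorem 1 applies.

On the complete graph with four vertices, let all variables take values in $\{0,1\}$ and put

$$A_e=\frac1{73}\begin{pmatrix}9&24\\24&16\end{pmatrix}\qquad\text{for every edge }e.$$

With every pair equal to $(0,1)$, the odds ratio is $1/4$ and the discordance is $2/3$. These discordances are realized by signs drawn uniformly from the six vectors with two positive entries. Other restrictions are realized by flipping signs, so the family is coin-compatible.

The tables have common margins $(33/73,40/73)$. Suppose they had a joint distribution, and let $Z$ be the number of ones. Then

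$$\mathbb E[(Z-2)(Z-3)]=12\cdot\frac{16}{73}-16\cdot\frac{40}{73}+6=-\frac{10}{73}.$$

This is impossible, because $(Z-2)(Z-3)\ge0$ for every integer $Z$. □
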